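# Gradient Projection Finds Valid Solutions of Quadratic-Penalty Relaxations in Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2026) gave three conditions on a quadratic penalty that make every local minimizer of a box-relaxed QUBO binary and feasible. Their theorem does not say that a gradient method reaches such a point. We show that randomly initialized projected gradient descent can miss all local minimizers with probability tending to one, whatever its step sizes. We then prove an algorithmic version of their theorem under weaker hypotheses, which require neither integer coefficients nor a quadratic objective. After adding a small concave term that vanishes at binary points, damped gradient projection from a random start finds an exactly binary and feasible solution. The expected number of iterations is polynomial in the dimension and in the scale of the objective relative to its repair margin. The iteration injects no noise and uses no rounding or saddle test. For integer penalties without auxiliary variables, it returns an exact local minimizer of the original relaxation. With bounded degree, coefficients and inverse margin, this takes $O(n^2)$ iterations, and we prove a matching lower bound.

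## 1 Introduction

A binary linear program becomes a quadratic unconstrained binary optimization (QUBO) problem when its constraints are moved into a penalty. Relaxing the variables to the unit box then allows all of them to be updated at once by gradient steps, which suits parallel hardware (Alkhouri et al., 2025; Sun et al., 2026). The risk is that the output is fractional or infeasible. Huang et al. (2026, Theorem 2.8) proved that local minimizers have neither defect if the penalty is diagonal-free on the core variables, integral, locally repairable and heavily weighted.

**Central question.** Under these conditions, does a gradient iteration find a binary feasible point, and how many steps does it need?

**Why correct local minima are insufficient.** Projection can erase the randomness of the initial point. Once two interchangeable variables are clipped to the same bound, they remain equal forever, even if every local minimizer separates them. Damping the update prevents this exact collapse. However, the two variables can still become exponentially close, and the resulting delays can multiply along a chain.

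**Our approach.** We track volume instead of analyzing individual saddle points. The argument has three parts:

- A damped projected step is injective and loses little volume.
- A diagonal-free penalty contributes nothing to the trace of the core Hessian. A small concave term therefore makes the step expand volume whenever a projected core coordinate is fractional.
- The box has volume one, so few trajectories can expand for long.

A long gradient step makes the expansion from a single fractional coordinate outweigh the loss in all other coordinates together.

**Implications.** The criterion of Huang et al. becomes a running-time guarantee. It covers their open-pit, set packing and single-constraint knapsack formulations. It also covers their traveling salesman formulation, which lies outside their criterion.

Our contributions are as follows.

- **A polynomial iteration bound.** Theorem 2.7 contains the theorem of Huang et al. and bounds the time needed to reach a binary feasible point, with an exponential tail.
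- **Weaker hypotheses.** Integrality is dropped, and a zero diagonal is relaxed to a nonpositive one. The iteration bound also allows zero weights and objectives of any degree.
- **An obstruction for undamped steps.** Projected gradient descent (PGD) can fail on the standard independent set relaxation, for every admissible penalty weight (Proposition 4.1).
- **A matching lower bound.** No constant step size and damping in the usual stability range improve on order $n^2$. Polynomial time requires a gradient step of order at least $n/\log n$ (Theorem 4.2).

### 1.1 Related studies

Local optima of relaxed QUBOs were characterized for particular problems by Mahdavi Pajouh et al. (2013), Alkhouri et al. (2025) and Sun et al. (2026). The problem-independent criterion of Huang et al. (2026) is the closest earlier result. For satisfiability, Karalias et al. (2026) certify particular basins of PGD and show that symmetric initializations can trap it.

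Randomly initialized gradient descent avoids strict saddles (Lee et al., 2019), but it may need exponential time (Du et al., 2017). Our lower bound borrows the idea of accumulating delays from the latter paper. Under constraints, PGD can converge to a saddle with positive probability (Nouiehed et al., 2018). Davis and Drusvyatskiy (2022) use damping to make proximal maps invertible, and prove almost sure avoidance of active strict saddles without a rate. We use damping for the same purpose.

The polynomial bounds of Jin et al. (2017) and Lu et al. (2020) rely on perturbations during the run or on negative-curvature steps. Sequential bit-flip search also solves many of our examples. Our subject is a fixed iteration that moves all coordinates simultaneously. We know of no earlier polynomial bound for such an iteration on this class of problems.

Volume arguments are established in the study of learning in games (Swenson et al., 2018; Vlatakis-Gkaragkounis et al., 2020). The closest in technique is that of Cheung and Piliouras (2020). They deduce from volume expansion that, for a dense set of starts, multiplicative-weights dynamics eventually come near pure strategies. We balance expansion against the contraction caused by projection, and obtain a tail bound for reaching an exactly binary point. The concave term goes back to Raghavachari (1969), and damped gradient projection is classical (Bertsekas, 1999, Section 2.3).

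## 2 Main Theory: Algorithmic Correctness of Relaxed QUBOs

### 2.1 Problem Setting

Let $\Omega=[0,1]^N$. Fix a set $\mathcal C$ of $n\ge1$ *core* coordinates and a feasible set $\mathcal F\subseteq\{0,1\}^{\mathcal C}$. The other coordinates are *auxiliary*. A point is *valid* if its core is binary and lies in $\mathcal F$. We write $\Pi$ for projection onto $\Omega$, $T(z)$ for the tangent cone of $\Omega$ at $z$, and $\|\cdot\|$ for the Euclidean or operator norm.

Huang et al. consider

$$\hat f(z)=w^\top z+\gamma V(z),\qquad \gamma>0,\quad V\text{ quadratic},\tag{1}$$

with $\mathcal C=\{i:w_i\ne0\}$, under three conditions:

- **(C1)** $\partial_{ii}V=0$ for $i\in\mathcal C$.
- **(C2)** $V$ has integer coefficients.
- **(C3)** There are $\delta>0$ and a bounded set $\mathcal D$ such that each $z$ with an infeasible binary core has a direction $d\in\mathcal D\cap T(z)$ with $\langle\nabla V(z),d\rangle\le-\delta$.

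Let $\Lambda$ be the supremum of $\langle w,d\rangle$ over these points $z$ and all $d\in\mathcal D\cap T(z)$. Their theorem states that all local minimizers are valid when $\gamma>\max\{\|w\|_\infty,\Lambda/\delta\}$.

**Definition 2.1 (Slope).** For a differentiable function $g$, let

$$\operatorname{sl}_g(z)=\max\{-\langle\nabla g(z),d\rangle:\ d\in\{\pm e_1,\dots,\pm e_N\}\cap T(z)\}.$$

Thus $z$ is box-stationary exactly when $\operatorname{sl}_g(z)\le0$.

We allow any $\hat f$ that is $C^2$ near $\Omega$, and use two conditions:

- **(A1) Coordinate concavity.** $\partial_{ii}\hat f\le0$ on $\Omega$ for $i\in\mathcal C$.
- **(A2) Repair margin $\mu>0$.** $\operatorname{sl}_{\hat f}(z)\ge\mu$ whenever $z$ has an infeasible binary core.

For $\kappa>0$, put

$$f(z)=\hat f(z)+\kappa\sum_{i\in\mathcal C}z_i(1-z_i).\tag{2}$$

The two objectives agree at every point with a binary core, and $|\operatorname{sl}_f-\operatorname{sl}_{\hat f}|\le\kappa$. Fix bounds

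$$L\ge\max_\Omega\|\nabla^2f\|,\qquad G\ge\max_\Omega\|\nabla f\|_\infty,\qquad R\ge\max_\Omega f-\min_\Omega f.$$

**Definition 2.2 (Damped gradient projection).** Set

$$\theta=\frac{\kappa^2}{L^2},\qquad \eta=\frac{4N}{\kappa},\qquad \beta=\frac{\theta}{4N}.$$

Let $E$ be diagonal, with entries $E_i=\eta$ on the core and $E_i=1/(2L)$ elsewhere. From $z^0\in\Omega$, iterate

$$s^k=\Pi\big(z^k-E\nabla f(z^k)\big),\qquad z^{k+1}=(1-\beta)z^k+\beta s^k.\tag{3}$$

The stopping time $\tau$ is the first $k$ such that $s^k$ has a binary core and $\operatorname{sl}_{\hat f}(s^k)<2\kappa$. The output is $s^\tau$.

The only randomness is in $z^0$, whose density is assumed to be at most $M$. A uniform start has $M=1$.

### 2.2 Volume Expansion at Fractional Points

Write $S(z)=\Pi(z-E\nabla f(z))$ and $\Phi(z)=(1-\beta)z+\beta S(z)$. Let $\nu(z)$ be the number of fractional core coordinates of $S(z)$.

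**Lemma 2.3 (Volume expansion).** Under (A1), the map $\Phi:\Omega\to\Omega$ is bi-Lipschitz onto its image, and

$$\det D\Phi(z)\ge\exp\big(\theta(\nu(z)-\tfrac12)\big)\qquad\text{for almost every }z.$$

### 2.3 Binarity Along the Trajectory

Integrating this bound controls the total number of fractional coordinates in a run. The saddle points may be degenerate, non-isolated or exponentially many.

**Theorem 2.4 (Frequent binarity).** Under (A1), for every integer $K\ge1$,

$$\mathbb E\exp\Big(\theta\sum_{k<K}\big(\nu(z^k)-\tfrac12\big)\Big)\le M.$$

Hence, with probability at least $1-p$, at least $K/2-\theta^{-1}\log(M/p)$ of the points $s^0,\dots,s^{K-1}$ have a binary core.

### 2.4 Feasibility via Descent

By the *integral case* we mean (1) with (C1)–(C3), $N=n$, all $w_i\ne0$, and $\gamma>\|w\|_\infty$. In this case put

$$\mu_0=\min_i\min\{|w_i|,\ \gamma-|w_i|\}.$$

**Lemma 2.5 (Repair margins).**

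1. For (1), condition (C3) and $\gamma>\Lambda/\delta$ imply (A2) with $\mu=(\gamma\delta-\Lambda)/\sup_{d\in\mathcal D}\|d\|_1$.
2. In the integral case, $|\partial_i\hat f|\ge\mu_0$ at every vertex for every $i$, and (A2) holds with $\mu=\mu_0$.

If every binary core is feasible, (A2) holds with any $\mu$. The next theorem limits how often a projected point can have a large slope.

**Theorem 2.6 (Few repairable iterates).** Assume (A1), and let $z^0\in\Omega$ be arbitrary.

1. The number of indices $k$ with $\operatorname{sl}_{\hat f}(s^k)\ge2\kappa$ is at most
$$B_1=192\,N^2RL^4/\kappa^5.$$
2. In the integral case with $\kappa\le\mu_0/2$, the number of these indices at which $s^k$ is a vertex is at most
$$B_2=\Big(1+\frac{8RL}{\kappa^2}\Big)\Big(1+\frac{4nL^2}{\kappa^2}\log\Big(1+\frac G\kappa\Big)\Big).$$
Moreover, once $s^k$ is a stationary vertex of $f$, it never changes.

### 2.5 A Unified Criterion for Algorithmic Correctness

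Many projected points are binary, and few are repairable. Comparing the two counts gives the main theorem.

**Theorem 2.7 (Algorithmic correctness).** Assume (A1) and (A2), and let $0<\kappa\le\mu/2$.

**(a) Finding a valid point.** The stopping time is almost surely finite, and $s^\tau$ is valid. With $B=B_1$, for every integer $K\ge1$,

$$\Pr(\tau\ge K)\le Me^{-\theta(K/2-B)},\qquad \mathbb E\tau\le2B+\frac{2L^2}{\kappa^2}(1+\log M).\tag{4}$$

**(b) Finding an exact local minimizer.** In the integral case with $\kappa\le\mu_0/2$, the bounds (4) also hold with $B=B_2$. The output is a strict local minimizer of the original objective $\hat f$, and $s^k=s^\tau$ for all $k\ge\tau$. The functions $f$ and $\hat f$ have the same local minimizers.

**(c) The landscape.** Every local minimizer of $f$ is valid. If $\hat f$ has the form (1) with $w_i\ne0$ on the core, then every local minimizer of $\hat f$ is also valid, unless $\gamma$ lies in the finite set

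$$\Gamma=\{-w_i/\partial_iV(v):\ i\in\mathcal C,\ v\in\{0,1\}^N,\ \partial_iV(v)\ne0\}.$$

Under (C2), every element of $\Gamma$ is at most $\|w\|_\infty$. Part (c) and Lemma 2.5 therefore recover the theorem of Huang et al. with its threshold. They also show that a finite threshold exists without (C2).

**Remark 2.8 (Scale and precision).** With $\kappa=\mu/2$ and $\mu$ from Lemma 2.5(1), the ratios $L/\kappa$ and $R/\kappa$ can be kept bounded as $\gamma\to\infty$. A large penalty thus does not worsen part (a). A bound polynomial in the logarithms of these ratios is unlikely, since local search for weighted Max-Cut is PLS-complete (Schäffer and Yannakakis, 1991; see also Kontogiannis et al., 2026). The theorem assumes exact arithmetic. Appendix E shows that polynomially many bits suffice to reach the same valid core with high probability.

## 3 Examples

We use the formulations of Huang et al. (2026, Section 3) and a uniform start.

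### 3.1 Open-Pit Mining

The ancestor formulation is

$$\hat f(x)=-w^\top x+\gamma\sum_c\sum_{\alpha\in Anc(c)}x_c(1-x_\alpha).$$

Huang et al. prove (C3) with $\delta=1$ and $\mathcal D=\{-e_i\}$. For $\gamma\ge2\|w\|_\infty$ we may take $\mu=\gamma/2$ and $\kappa=\gamma/4$. Then $L/\kappa=O(n)$ and $R/\kappa=O(n^2)$.

Theorem 2.7(a) gives a feasible pit in an expected number of steps polynomial in $n$ alone, whatever the block values. Blocks of value zero may be included in the core. For a general $\kappa\le\gamma/4$, no single flip of the output lowers $\hat f$ by $2\kappa$ or more.

### 3.2 Set Packing and 0–1 Knapsack

Set packing with positive weights, pairwise conflict penalties and $\gamma>\|w\|_\infty$ falls in the integral case. For example, take unweighted independent set on a graph of maximum degree $\Delta\ge1$, with $\gamma=2$ and $\kappa=1/2$. Then $L,G=O(\Delta)$ and $R=O(n\Delta)$. The output is a maximal independent set, and

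$$\mathbb E\tau=O\big(n^2\Delta^4\log(2\Delta)\big).$$

Next consider a constraint $a^\top x\le b$ with $a\in\{0,1\}^n$ and integer $0\le b\le n$. Use $\lceil\log_2(n+1)\rceil$ slack variables and the penalty

$$V=\Big(a^\top x+\sum_\ell2^\ell y_\ell-b\Big)^2+\sum_ia_ix_i(1-x_i).$$

Huang et al. again prove (C3) with $\delta=1$ and single-bit removals. The slack variables have positive curvature, which (A1) permits. The choices of Section 3.1 give a bound polynomial in $n$.

### 3.3 Traveling Salesman Problem

For $q\ge3$ cities, costs $c_{ij}\ge0$ and cyclic time, the time-indexed relaxation is

$$\hat f=\sum_{t,i,j}c_{ij}x_{i,t}x_{j,t+1}+\varepsilon\sum_{i,t}x_{i,t}+\gamma V,\qquad V=\sum_t\rho_t^2+\sum_i\chi_i^2+2\sum_{i,t}x_{i,t}(1-x_{i,t}),$$

where $\rho_t=\sum_ix_{i,t}-1$ and $\chi_i=\sum_tx_{i,t}-1$. It satisfies (A1), and

$$\partial_{i,t}V=2\rho_t+2\chi_i-4x_{i,t}+2.$$

Let $C_{\max}=\max_i\sum_j(c_{ij}+c_{ji})$, and let $x$ be binary and infeasible. If a row or column contains two ones, then $\partial_{i,t}\hat f\ge\varepsilon$ at either of them. Otherwise some row and some column are empty, and $\partial_{i,t}\hat f\le C_{\max}+\varepsilon-2\gamma$ where they cross.

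For $\gamma\ge C_{\max}$ and $\varepsilon=\gamma/2$, condition (A2) therefore holds with $\mu=\gamma/2$. With $\kappa=\gamma/4$, the iteration finds a Hamiltonian tour in an expected number of steps polynomial in $q$, independently of the costs.

## 4 Lower Bounds

### 4.1 Failure of Projected Gradient Descent

The *paw* is the graph with vertices $a,b,c,d$ and edges $ab,ac,bc,cd$.

**Proposition 4.1 (PGD can miss every local minimizer).** Fix $\gamma>1$. On the disjoint union of $q$ paws, let

$$\hat f(x)=-\sum_ix_i+\gamma\sum_{ij\text{ an edge}}x_ix_j.$$

Run $x^{k+1}=\Pi(x^k-\eta_k\nabla\hat f(x^k))$ from a uniform start, with any positive step sizes, possibly chosen adaptively. There is $p_\gamma>0$, depending only on $\gamma$, such that with probability at least $1-(1-p_\gamma)^q$, every iterate has $\ell_\infty$-distance at least $1/2$ from every local minimizer.

This instance satisfies all hypotheses of Huang et al. Its binary stationary points are all local minimizers. On the stated event, a convergent run with constant step size therefore has a fractional limit.

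### 4.2 Long Steps and Quadratic Time Are Necessary

Take $n=2m$ core variables $a_j,b_j$, and write $\sigma_j=a_j+b_j$, with $\sigma_0=1$ and $\sigma_{m+1}=0$. The constraints are $\sigma_j=1$ for $1\le j\le m$. For $\omega\in(0,1)$, define

$$\hat f=\omega\sum_{j=1}^m\sigma_j+V,\qquad V=m+\sum_{j=1}^m\big(\sigma_j-2\sigma_{j-1}\sigma_j+512\,a_jb_j\big).\tag{5}$$

Here $\gamma=1$. After rescaling, a small $\omega$ represents a large penalty weight. Each variable interacts with at most five others.

**Theorem 4.2 (Lower bound).** Instance (5) belongs to the integral case. Let $m=2h+1$ with $h\ge21$. Run (3) on (2) with $E=\eta I$ and any parameters

$$0\le\kappa\le1,\qquad \eta>0,\qquad 0<\beta\le1,\qquad \beta\eta\le1/256.$$

From every start in $[0,1/100]^n$, neither $s^k$ nor $z^k$ is valid while

$$k<\frac h{40\beta}\Big(1+\frac1{514\eta}\Big)^h.\tag{6}$$

The right side is at least $h^2/81$, and it is superpolynomial if $\eta=o(n/\log n)$. If $\beta=1$, no iterate is ever valid.

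Since $\|\nabla^2f\|\ge512$, the theorem covers the whole stability range $\beta\eta\le2/\|\nabla^2f\|$.

To compare with the upper bound, take $\omega=1/2$, $\kappa=1/4$ and a uniform start in $[0,1/100]^n$. Then $L,G=O(1)$ and $R,\log M=O(n)$, so Theorem 2.7(b) gives $\mathbb E\tau=O(n^2)$. Its dependence on $n$ is therefore optimal for this family of methods. Its step $\eta=\Theta(n)$ is within a logarithmic factor of the shortest step that permits polynomial time.

## 5 Conclusion

Coordinate concavity and a repair margin suffice for a deterministic gradient iteration to find a valid solution from a random start, with an explicit polynomial bound. Damping and a long gradient step are both necessary for this guarantee. We do not know whether the concave term can be omitted under (C1)–(C3), or whether the factor $N^2$ in $B_1$ is optimal. The results make no claim about global optimality or empirical speed.

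# Appendix

The proofs follow the order of the statements:

1. Appendices A and B prove the volume estimates.
2. Appendices C and D prove the margin and descent estimates.
3. Appendix E proves the main theorem.
4. Appendices F and G prove the lower bounds.

Under (A1), we have $\partial_{ii}f\le-2\kappa$ on the core, so $L\ge2\kappa$. The parameters of Definition 2.2 therefore satisfy

$$\beta\le\tfrac1{16},\qquad \beta\eta=\frac\kappa{L^2},\qquad \beta\eta L\le\tfrac12,\qquad \frac1{2L}\le E_i\le\eta.\tag{7}$$

## A Proof of Lemma 2.3

*Step 1: Injectivity.* Projection onto $[0,1]$ is monotone and 1-Lipschitz. For $z,z'\in\Omega$, there is thus a diagonal matrix $\Theta$ with entries in $[0,1]$ such that

$$S(z)-S(z')=\Theta\big(z-z'-E(\nabla f(z)-\nabla f(z'))\big).$$

Consequently,

$$\|\Phi(z)-\Phi(z')-(z-z')\|\le(\beta+\beta\eta L)\|z-z'\|\le\tfrac9{16}\|z-z'\|.$$

So $\Phi$ is bi-Lipschitz, with Lipschitz constant at most 2. It maps $\Omega$ into itself by convexity.

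*Step 2: The Jacobian.* Put $y(z)=z-E\nabla f(z)$ and $A=\nabla^2f(z)$. The derivative $\partial_iy_i=1-E_iA_{ii}$ is at least $1$ on the core and at least $1/2$ elsewhere. Each line parallel to $e_i$ therefore meets $\{z:y_i(z)\in\{0,1\}\}$ at most twice. By Fubini's theorem, the union $Z$ of these sets and $\partial\Omega$ is null.

Fix $z\notin Z$, and let $J=\{i:0<y_i(z)<1\}$. Near $z$, the map $\Phi$ is $C^1$. For $i\notin J$, row $i$ of its Jacobian is $(1-\beta)e_i^\top$. The $J\times J$ block is $I-\beta E_{JJ}A_{JJ}$. Hence

$$\det D\Phi(z)=(1-\beta)^{N-|J|}\det(I-X),\qquad X=\beta E_{JJ}^{1/2}A_{JJ}E_{JJ}^{1/2}.$$

*Step 3: The determinant.* The matrix $X$ is symmetric, and $\|X\|\le1/2$ by (7). Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$,

$$\log\det(I-X)\ge-\operatorname{tr}X-\operatorname{tr}X^2.$$

Every row of $A$ has norm at most $L$, so

$$\operatorname{tr}X^2=\sum_{i,j\in J}\beta^2E_iE_jA_{ij}^2\le\beta\eta L^2\sum_{i\in J}\beta E_i=\kappa\sum_{i\in J}\beta E_i.$$

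It follows that

$$\log\det D\Phi(z)\ge(N-|J|)\log(1-\beta)+\sum_{i\in J}\beta E_i(-A_{ii}-\kappa).$$

A core index in $J$ contributes at least $\beta\eta\kappa=\theta$. An auxiliary index in $J$ contributes at least $-\beta(L+\kappa)/(2L)\ge-\beta$. An index outside $J$ contributes at least $-2\beta$. The total is at least $\theta\nu(z)-2\beta N=\theta(\nu(z)-1/2)$. ∎

## B Proof of Theorem 2.4

The area formula states that an injective Lipschitz map $\Psi:\Omega\to\mathbb R^N$ satisfies $\int_\Omega|\det D\Psi|=\operatorname{vol}\Psi(\Omega)$ (Evans and Gariepy, 1992, Section 3.3).

Each iterate $\Phi^k$ is bi-Lipschitz, so the preimage of $Z$ under it is null. Almost every trajectory therefore avoids $Z$, and the chain rule applies along it. Lemma 2.3 gives

$$\int_\Omega\exp\Big(\theta\sum_{k<K}\big(\nu(\Phi^k(z))-\tfrac12\big)\Big)dz\le\int_\Omega|\det D\Phi^K|=\operatorname{vol}\Phi^K(\Omega)\le1.$$

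Multiplying by the density bound $M$ proves the first assertion. By Markov's inequality,

$$\sum_{k<K}\nu(z^k)\le K/2+\theta^{-1}\log(M/p)$$

with probability at least $1-p$. Each $s^k$ with a nonbinary core contributes at least one to this sum. ∎

## C Proof of Lemma 2.5

*Part 1.* Let $z$ have an infeasible binary core, and take $d$ from (C3). Then $\langle\nabla\hat f(z),d\rangle\le-(\gamma\delta-\Lambda)$. The vector $d/\|d\|_1$ is a convex combination of the vectors $\operatorname{sign}(d_i)e_i$ with $d_i\ne0$, and all of these lie in $T(z)$. Along one of them, the derivative of $\hat f$ is at most $-(\gamma\delta-\Lambda)/\|d\|_1\le-\mu$.

*Part 2.* At a vertex, $\partial_i\hat f=w_i+\gamma\ell$ for an integer $\ell$. Its absolute value is $|w_i|$ if $\ell=0$, and at least $\gamma-|w_i|$ otherwise.

At an infeasible vertex, (C3) and the decomposition above give an admissible coordinate direction along which $V$ has negative derivative. By integrality, that derivative is at most $-1$. The corresponding derivative of $\hat f$ is at most $|w_i|-\gamma\le-\mu_0$. ∎

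## D Proof of Theorem 2.6

### D.1 The general bound

Write $z=z^k$ and $s=s^k$. For $d=\pm e_i\in T(s)$, the projection satisfies $\langle s-z+E\nabla f(z),d\rangle\ge0$. Dividing by $E_i\ge1/(2L)$ gives $-\langle\nabla f(z),d\rangle\le2L\|s-z\|$. Therefore

$$\operatorname{sl}_f(s)\le3L\|s-z\|.\tag{8}$$

The projection also gives $\partial_if(z)(s_i-z_i)\le-(s_i-z_i)^2/E_i$. By smoothness and (7),

$$f(z^k)-f(z^{k+1})\ge\Big(\frac\beta\eta-\frac{L\beta^2}2\Big)\|s-z\|^2\ge\frac{3\beta}{4\eta}\|s-z\|^2.$$

If $\operatorname{sl}_{\hat f}(s)\ge2\kappa$, then $\operatorname{sl}_f(s)\ge\kappa$. By (8), this step lowers $f$ by at least $\beta\kappa^2/(12\eta L^2)$. No step raises $f$, so the number of such steps is at most $12R\eta L^2/(\beta\kappa^2)=B_1$.

### D.2 The integral case

By Lemma 2.5, we have $|\partial_if|\ge\mu_0-\kappa\ge\kappa$ at every vertex.

*Step 1: The projected points descend.* Put $y^k=y(z^k)$, $g=\nabla f(s^k)$ and $v=s^{k+1}-s^k$. The map $y$ is affine, so

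$$y^{k+1}=(1-\beta)y^k+\beta(s^k-\eta g)=\big[s^k+(1-\beta)(y^k-s^k)\big]-\beta\eta g.\tag{9}$$

The bracketed point projects to $s^k$. Hence $v_i$ lies between $0$ and $-\beta\eta g_i$ for every $i$. Using $\beta\eta L\le1/2$, we obtain

$$f(s^k)-f(s^{k+1})\ge\sum_i|g_i||v_i|-\frac L2\|v\|^2\ge\frac12\sum_i|g_i||v_i|.\tag{10}$$

Thus $f(s^k)$ strictly decreases whenever $s^k$ changes, and each vertex is occupied during at most one interval of time. At a stationary vertex, each nonzero $-g_i$ points out of the box. This forces $v=0$ and proves the last assertion of the theorem.

*Step 2: Few vertices are visited.* In the ball of radius $\kappa/(2L)\le1/4$ about a vertex, all partial derivatives of $f$ have absolute value at least $\kappa/2$. By (10), a step starting in this ball lowers $f$ by at least $\kappa\|v\|/4$.

The sequence must leave the ball before it reaches another vertex. In doing so it lowers $f$ by at least $\kappa^2/(8L)$. It therefore visits at most $1+8RL/\kappa^2$ vertices.

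*Step 3: Nonstationary vertices are left quickly.* Suppose $s^k=\dots=s^{k+j}=x$, where the vertex $x$ is not stationary for $f$. After reflecting a coordinate if necessary, some $i$ has $x_i=0$ and $\partial_if(x)\le-\kappa$. Since $y_i^k\ge-\eta G$, iterating (9) gives

$$0\ge y_i^{k+j}\ge-(1-\beta)^j\eta G+\big(1-(1-\beta)^j\big)\eta\kappa.$$

So $(1-\beta)^j\ge\kappa/(G+\kappa)$, and $j\le\beta^{-1}\log(1+G/\kappa)$.

A vertex with $\operatorname{sl}_{\hat f}\ge2\kappa$ is not stationary for $f$. It is therefore occupied at no more than $1+\beta^{-1}\log(1+G/\kappa)$ indices. Multiplying by the count in Step 2 gives $B_2$. ∎

## E Proof of Theorem 2.7

*Part (a).* The output has a binary core and slope less than $2\kappa\le\mu$, so it is valid by (A2).

If $\tau\ge K$, then for each $k<K$ either $\nu(z^k)\ge1$, or $s^k$ has a binary core and $\operatorname{sl}_{\hat f}(s^k)\ge2\kappa$. By Theorem 2.6, the second case occurs at most $B$ times. Hence

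$$\sum_{k<K}\big(\nu(z^k)-\tfrac12\big)\ge K/2-B.$$

Theorem 2.4 and Markov's inequality give the tail bound. Since $M\ge1$, summing it yields

$$\mathbb E\tau\le\int_0^\infty\min\{1,Me^{-\theta(u/2-B)}\}\,du=2B+\frac2\theta(1+\log M).$$

*Part (c).* A local minimizer of $f$ has no fractional core coordinate, because $\partial_{ii}f<0$ on the core. At an infeasible binary core, $\operatorname{sl}_f\ge\mu-\kappa>0$. So every local minimizer of $f$ is valid.

For $\hat f$ we adapt the argument of Huang et al. Let $z$ be a local minimizer, let $J$ be its set of fractional coordinates, and suppose $i\in J\cap\mathcal C$. The matrix $(\nabla^2V)_{JJ}$ is positive semidefinite, and its $i$th diagonal entry is nonpositive. Its $i$th row therefore vanishes.

Thus $\partial_iV(z)=\partial_iV(v)$ for any vertex $v$ that agrees with $z$ outside $J$. Stationarity gives $w_i+\gamma\partial_iV(v)=0$. As $w_i\ne0$, this means $\gamma\in\Gamma$. For $\gamma\notin\Gamma$, the core of $z$ is therefore binary, and it is feasible by (A2).

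*Part (b).* The proof of (a) applies with $B_2$, by Theorem 2.6(2). Since $\gamma>\|w\|_\infty$, we have $\gamma\notin\Gamma$. By (c), all local minimizers of $f$ and of $\hat f$ are vertices.

At a vertex, $|\partial_i\hat f|\ge\mu_0\ge2\kappa$. The partial derivatives of the two functions there are thus nonzero and have the same signs. So the functions have the same stationary vertices, and each of these is a strict local minimizer of both.

Finally, the slope of $\hat f$ at a vertex is either at least $\mu_0$ or at most $-\mu_0$. Hence $s^\tau$ is stationary, and the sequence remains there by Theorem 2.6(2). ∎

*Finite precision.* By Lemma 2.3, the density of $z^k$ is at most $Me^{\theta k/2}$. For a core index $i$ we have $\partial_iy_i\ge1$, so the set where $y_i$ is within $\rho$ of $\{0,1\}$ has volume at most $4\rho$. The first $K$ iterates avoid all these sets except with probability at most $4\rho nKMe^{\theta K/2}$.

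The map $\Phi$ is 2-Lipschitz, and $y$ is $(1+\eta L)$-Lipschitz. Suppose the start and each iterate are rounded within $\Omega$, with error at most $\rho2^{-K}/(1+\eta L)$. Outside the exceptional event, the same core coordinates are then clipped to the same bounds for every $k<K$. So $O(K+\log(NM\eta L/p))$ bits suffice, at an additional failure probability of $p$.

## F Proof of Proposition 4.1

All local minimizers are binary by Theorem 2.7(c). Since $\gamma>1$, a binary point is stationary exactly when it indicates a maximal independent set. On one paw, these sets are $\{c\}$, $\{a,d\}$ and $\{b,d\}$.

Denote the coordinates of a paw by $a,b,c,d$, and put $\varepsilon=(\gamma-1)/(2\gamma)$. Consider the starts

$$a,b\le\varepsilon^2/6,\qquad 1-\varepsilon/2\le c\le d.$$

They have volume $p_\gamma=\varepsilon^6/288$. With probability $1-(1-p_\gamma)^q$, some paw starts in this set. Fix such a paw.

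*Step 1: The set $\{c\}$ is avoided.* Whenever $c\le d$,

$$\partial_c\hat f=-1+\gamma(a+b+d)\ge-1+\gamma c=\partial_d\hat f.$$

Projection is monotone, so $c^k\le d^k$ for all $k$. The distance to the indicator of $\{c\}$ is at least $\max\{1-c^k,d^k\}\ge1/2$.

*Step 2: The other two sets are avoided.* Put $U_k=\gamma\sum_{j<k}\eta_j$. Let $k_0\le\infty$ be the first $k$ with $U_k>\varepsilon/6$. Since $\partial_c\hat f\le3\gamma$, we have $c^k\ge c^0-3U_k\ge1-\varepsilon$ for $k<k_0$. At those times,

$$\partial_a\hat f,\ \partial_b\hat f\ge\gamma(1-\varepsilon)-1=\gamma\varepsilon.$$

Hence $a^k,b^k\le\max\{0,\varepsilon^2/6-\varepsilon U_k\}<1/2$ for all finite $k\le k_0$. If $k_0$ is finite, then $a^{k_0}=b^{k_0}=0$, and symmetry gives $a^k=b^k$ from then on. In both periods,

$$\max\{1-a^k,b^k\}\ge\tfrac12\qquad\text{and}\qquad\max\{a^k,1-b^k\}\ge\tfrac12.$$

These quantities bound the distances to the indicators of $\{a,d\}$ and $\{b,d\}$ from below. ∎

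## G Proof of Theorem 4.2

Conditions (C1) and (C2) are immediate, and

$$\partial_{a_j}V=1+512b_j-2(\sigma_{j-1}+\sigma_{j+1}).$$

Consider an infeasible vertex. If some $\sigma_j=2$, then $\partial_{a_j}V\ge505$, and lowering $a_j$ is a repair. Otherwise, take the first $j$ with $\sigma_j=0$. Then $\partial_{a_j}V\le-1$, and raising $a_j$ is a repair. Thus (C3) holds. Also $\gamma=1>\omega$, so we are in the integral case.

Put $t=\beta\eta\le1/256$. On the whole box,

$$\partial_{a_j}f=\omega+1+\kappa(1-2a_j)+512b_j-2(\sigma_{j-1}+\sigma_{j+1})\ge512b_j-8,\tag{11}$$

and the same holds with $a_j$ and $b_j$ exchanged. Call $(a_j,b_j)$ layer $j$, and let $\Delta_j=a_j-b_j$. Set $T_0=0$, and let $T_j$ be the first time that $\sigma_j(z^k)\ge1/8$. Write $u_j=tT_j$.

*Step 1: Later layers contract while they wait.* Let $x$ be a coordinate in a layer $\ell\ge j$. We claim that for $k<T_{j-1}$,

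$$x^{k+1}\le\max\{(1-\beta)x^k,\ x^k-t/2\}\le x^k\le1/100.\tag{12}$$

By induction on $k$, all coordinates in layers $\ell\ge j$ are at most $1/100$. Both sums adjacent to layer $\ell$ are then below $1/8$. The expression in (11) shows that the derivative in $x$ is at least $1/2$. The corresponding coordinate of $s^k$ is thus at most $\max\{0,x^k-\eta/2\}$, which proves (12).

It follows that $T_j>T_{j-1}$ if $T_{j-1}$ is finite, and that $T_j=\infty$ otherwise. Taking $j=m$ shows that neither $z^k$ nor $s^k$ is valid for $k<T_{2h}$. We may therefore assume $T_{2h}<\infty$. In the remaining steps, $1\le j\le2h$.

The second term in (12) can attain the maximum at most $1/(50t)$ times. Every other step multiplies the coordinate by at most $1-\beta\le e^{-\beta}$. Hence

$$|\Delta_j^{T_{j-1}}|\le\frac1{100}\exp\Big(-\frac{(u_{j-1}-1/50)_+}{\eta}\Big).\tag{13}$$

*Step 2: Differences grow slowly.* We have $\partial_{a_j}f-\partial_{b_j}f=-(512+2\kappa)\Delta_j$. Since projection is 1-Lipschitz,

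$$|\Delta_j^{k+1}|\le(1+514t)|\Delta_j^k|\qquad\text{for all }k.\tag{14}$$

*Step 3: A layer must separate before its sum reaches $1/8$.* By (11), a coordinate rises by at most $8t\le1/32$ in one step. At time $T_j-1$ we therefore have $\sigma_j\ge1/16$.

If $|\Delta_j|\le1/32$ at that time, both coordinates of the layer are at least $1/64$. Both derivatives are then nonnegative by (11), so $\sigma_j$ cannot rise. This contradicts the definition of $T_j$. Thus

$$|\Delta_j^{T_j-1}|>1/32.\tag{15}$$

Combining (13)–(15) with $\log(100/32)>1$ gives

$$u_j-u_{j-1}\ge\frac1{514}\Big(1+\frac{(u_{j-1}-1/50)_+}{\eta}\Big).\tag{16}$$

In addition, $\sigma_j\le1/50$ at time $T_{j-1}$, and $\sigma_j$ rises by at most $2\beta$ per step. So $T_j-T_{j-1}\ge1/(20\beta)$, that is,

$$u_j-u_{j-1}\ge\eta/20.\tag{17}$$

*Step 4: The delays multiply.* By (16), $u_h\ge21/514>1/25$. Together with (17), this gives $u_h-1/50\ge u_h/2\ge h\eta/40$. By (16), each of the next $h$ layers multiplies $u_j-1/50$ by at least $1+1/(514\eta)$. Therefore

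$$T_{2h}\ge\frac h{40\beta}\Big(1+\frac1{514\eta}\Big)^h,$$

which is (6).

By Bernoulli's inequality, this bound is at least $h^2/(20560\,t)\ge h^2/81$. It is also at least $(h/40)\exp\big(h/(514\eta+1)\big)$, which is superpolynomial when $\eta=o(n/\log n)$.

*Step 5: The undamped case.* Let $\beta=1$, and suppose $T_{2h}$ is finite. Since $T_h>1/(50t)$, each coordinate of layer $h+1$ takes a step before time $T_h$ in which the first term of (12) is the maximum. That term is zero, so both coordinates equal zero at time $T_h$. By (14), $\Delta_{h+1}=0$ from then on, contradicting (15). Hence $T_{2h}=\infty$, and no iterate is valid. ∎
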